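# Centroids of Logarithmic Voronoi Cells for Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when every point of a Gaussian model is the center of mass of its own logarithmic Voronoi cell. For a linear concentration model, we show that this happens exactly when the model is a minimal submanifold for the Fisher metric, and exactly when the maximum likelihood estimator of the covariance matrix is unbiased at one sample size. We classify these models when the diagonal of the concentration matrix is unconstrained. In particular, an undirected graphical model is centroidal if and only if its graph is chordal. In that case the model is even volume-minimizing, and the maximum likelihood estimator provides a calibration. Finally, we prove that the centroidal linear concentration models are the only smooth, closed, connected, scale-invariant Gaussian models whose estimator is unbiased for infinitely many sample sizes.

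## 1. Introduction

The logarithmic Voronoi cell at a point $\Sigma$ of a Gaussian model consists of the sample covariance matrices whose maximum likelihood estimate (MLE) is $\Sigma$. Alexandr and Hoşten [3] introduced these convex sets, following the discrete theory in [2], and showed that they are spectrahedra for linear concentration models and directed graphical models. That paper and later work such as [1] concern the shape of a cell. Here we study the position of $\Sigma$ inside it.

A Euclidean Voronoi tessellation is called centroidal if each site is the centroid of its cell [8]. Principal curves [14] are a continuous version of this idea. We call a Gaussian model with bounded cells *centroidal* if each of its points is the centroid of its logarithmic Voronoi cell, with respect to Lebesgue measure on the affine span of the cell. For a graphical model, this asks whether the maximum determinant completion of a partial matrix is the average of all its positive definite completions.

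We answer the question for all linear concentration models (Theorem 3.1). Such a model is centroidal if and only if its mean curvature in the Fisher metric vanishes, and if and only if its MLE is unbiased for one, or every, sample size at which it exists almost surely. If it is not centroidal, then almost no point is the centroid of its cell. We then determine when the volume of the cell is a smooth function of $\Sigma$ (Theorem 3.3), and use this to list the centroidal models with free diagonal (Theorem 4.6). These turn out to be volume-minimizing (Theorem 4.2). Among undirected graphical models they are precisely the chordal ones (Corollary 4.7). Lastly, we show that unbiasedness forces a general scale-invariant model to be a linear concentration model (Theorem 5.1).

For chordal graphs, the sufficient statistic has an explicit distribution [6, 16] whose saddlepoint approximation is exact [7]. The centroid, the unbiasedness and the volume formula for these graphs can be deduced from that theory. To our knowledge, the converse statements, the equivalence with minimality and the calibration are new. Chordality has previously been characterized by ML degree one [21, Theorem 4.3] and by nondegeneracy of semidefinite completions [18]; see also [20].

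The smallest nonchordal graph already shows what goes wrong.

**Example 1.1.** Let $G$ be the $4$-cycle and let $0<|r|<1$. One logarithmic Voronoi cell of its model is

$$\left\{\begin{pmatrix}1&r&x&r\\ r&1&r&y\\ x&r&1&r\\ r&y&r&1\end{pmatrix}\succ0\right\}\cong\{(x,y)\in(-1,1)^2:\ (1+x)(1+y)>4r^2\}.$$

The model point maximizes the determinant $(1-x)(1-y)\big((1+x)(1+y)-4r^2\big)$. This point and the centroid are given, respectively, by

$$x=y=\frac{\sqrt{1+8r^2}-1}{2}\qquad\text{and}\qquad x=y=\frac{(1-r^2)^2}{1-r^2+r^2\log r^2}-1.$$

For $r=1/2$ these numbers are $0.366\ldots$ and $0.394\ldots$, so the model is not centroidal. The area of the cell in the $(x,y)$-plane is $4(1-r^2+r^2\log r^2)$. It is not twice differentiable at $r=0$, although the model is smooth there. We will see that a singularity of the volume obstructs centroidality for every nonchordal graph.

## 2. Basics of linear concentration models and their cells

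In this section we fix notation and prove two differential identities.

For a subspace $U\subseteq\mathbb R^m$, let $\operatorname{Sym}(U)$ be the space of symmetric $m\times m$ matrices with range in $U$. Put $\langle X,Y\rangle=\operatorname{tr}(XY)$. Let $\mathcal L\subseteq \operatorname{Sym}(\mathbb R^m)$ be a $d$-dimensional subspace that meets the positive definite cone $\mathrm{PD}_m$. Its *linear concentration model* is

$$\Theta=\{\Sigma\in \mathrm{PD}_m:\ K=\Sigma^{-1}\in\mathcal L\}.$$

Let $\pi$ be the orthogonal projection onto $\mathcal L$. By [21, Section 2], it maps $\Theta$ bijectively onto the open convex cone

$$D=\pi(\mathrm{PD}_m)=\{t\in\mathcal L:\ \langle t,P\rangle>0\text{ for all nonzero }P\in\mathcal L\text{ with }P\succeq0\}.\tag{1}$$

We write $t\mapsto\hat\Sigma(t)$ for the inverse map, which is real analytic. The MLE of $S\succeq 0$ exists if and only if $\pi(S)\in D$, and then it equals $\hat\Sigma(\pi(S))$. As in [3],

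$$\log\operatorname{Vor}_\Theta(\Sigma)=(\Sigma+\mathcal L^\perp)\cap \mathrm{PD}_m .$$

All properties that we study are invariant under congruence, so in Sections 2 and 3 we assume $I\in\mathcal L$. Then $\operatorname{tr}S=\operatorname{tr}\pi(S)$, and the cells are bounded.

In statements about bias, $S$ is the average of the outer products of $n$ independent samples from $\mathcal N(0,\Sigma)$. We call $n$ *admissible* if $\pi(S)\in D$ almost surely. Every $n\ge m$ is admissible. The MLE is *unbiased* if $\mathbb E_\Sigma[\hat\Sigma]=\Sigma$ for all $\Sigma\in\Theta$.

### 2.1. Mean curvature

For $S\in\mathrm{PD}_m$ put $\langle X,Y\rangle_S=\operatorname{tr}(XSYS)$. On $\mathcal L$ this inner product is represented by the operator $F_S(X)=\pi(SXS)$. Let $E_1,\dots,E_d$ and $X_1,\dots,X_d$ be orthonormal bases of $\mathcal L$ for $\langle\,,\rangle$ and $\langle\,,\rangle_S$, respectively. Define

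$$J(S)=\det F_S,\qquad \Omega(S)=\sum_i X_iSX_i=\sum_i E_i\,S\,F_S^{-1}(E_i).$$

Differentiating the determinant gives

$$d\log J=2\langle\Omega(S),dS\rangle.\tag{2}$$

For $\Sigma\in\Theta$, let $H(\Sigma)$ be the component of $\Omega(\Sigma)$ that is $\langle\,,\rangle_\Sigma$-orthogonal to $\mathcal L$. Thus $H=0$ if and only if $\Omega\in\mathcal L$.

Up to a constant factor, the Fisher metric on $\mathrm{PD}_m$ is $\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big)$. A submanifold is *minimal* if the trace of its second fundamental form vanishes.

**Proposition 2.1.** *The model $\Theta$ is minimal if and only if $\Omega(\Sigma)\in\mathcal L$ for all $\Sigma\in\Theta$.*

*Proof.* Matrix inversion is an isometry that takes $\Theta$ to $\mathcal L\cap\mathrm{PD}_m$. At $K=\Sigma^{-1}$ the metric is $\langle\,,\rangle_\Sigma$. The geodesic equation is $K''=K'K^{-1}K'$, so the covariant derivative of a constant vector field $X$ along itself is $-X\Sigma X$. Hence the trace of the second fundamental form is $-H(\Sigma)$. ∎

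### 2.2. Riesz measures

Let $\alpha$ be half of a positive integer, or a real number larger than $(m-1)/2$. There is a positive measure $\rho_\alpha$ on the positive semidefinite cone such that

$$\int e^{-\langle K,S\rangle}\rho_\alpha(dS)=\det(K)^{-\alpha}\qquad(\operatorname{Re}K\succ0);$$

see [11, Chapter VII]. For $\alpha>(m-1)/2$ it is a multiple of $\det(S)^{\alpha-(m+1)/2}dS$. For $\alpha=n/2$ it is a multiple of the image of Lebesgue measure on $\mathbb R^{m\times n}$ under $A\mapsto AA^T$.

Let $R_\alpha$ and $M_\alpha$ be the images under $\pi$ of $\rho_\alpha$ and of the matrix-valued measure $S\,\rho_\alpha(dS)$. The first is the Riesz measure of $\mathcal L$, studied in [17]. By Fourier inversion, every $\varphi\in C_c^\infty(\mathcal L)$ can be written as $\varphi(t)=\int_{\mathcal L}e^{-\langle I+iY,t\rangle}\tilde\varphi(Y)\,dY$ with $\tilde\varphi$ a Schwartz function. Therefore

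$$\begin{aligned}\int\varphi\,dR_\alpha&=\int_{\mathcal L}\det(I+iY)^{-\alpha}\tilde\varphi(Y)\,dY,\\ \int\varphi\,dM_\alpha&=\int_{\mathcal L}\alpha(I+iY)^{-1}\det(I+iY)^{-\alpha}\tilde\varphi(Y)\,dY.\end{aligned}\tag{3}$$

The right-hand sides are entire functions of $\alpha$.

Let $\partial_i$ be the derivative on $\mathcal L$ in the direction $E_i$. For a scalar distribution $\phi$ and a matrix-valued distribution $M$, set $\nabla\phi=\sum_i(\partial_i\phi)E_i$ and $\delta M=\sum_iE_i\,\partial_iM$. We regard $K$, $\Omega$ and $H$ as functions on $D$ by way of $\hat\Sigma$, and define

$$w_\alpha=\det(\hat\Sigma)^\alpha J(\hat\Sigma)^{-1/2}.$$

The first identity below is a form of the Stein–Haff identity [12]. The second one brings in the mean curvature.

**Proposition 2.2.** *We have $\delta M_\alpha=\alpha R_\alpha I$. Moreover, every scalar distribution $\phi$ on $D$ satisfies*

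$$\delta(\phi w_\alpha\hat\Sigma)-\alpha\phi w_\alpha I=w_\alpha(\nabla\phi+\phi H)\hat\Sigma.\tag{4}$$

*Proof.* Replacing $\varphi$ by $-\partial_j\varphi$ multiplies $\tilde\varphi$ by $\langle I+iY,E_j\rangle$. So $\delta$ multiplies the second integrand of (3) on the left by $I+iY$. This proves the first identity.

We have $d\hat\Sigma=-\hat\Sigma\,dK\,\hat\Sigma$ with $dK\in\mathcal L$, and $dt=\pi(d\hat\Sigma)=-F_{\hat\Sigma}(dK)$. Hence $\partial_i\hat\Sigma=\hat\Sigma F_{\hat\Sigma}^{-1}(E_i)\hat\Sigma$, which gives $\delta\hat\Sigma=\Omega\hat\Sigma$.

Next, $\langle H,d\hat\Sigma\rangle=-\langle H,dK\rangle_{\hat\Sigma}=0$. Since $K$ and $\Omega-H$ lie in $\mathcal L$, equation (2) yields

$$d\log w_\alpha=\langle\alpha K-\Omega,d\hat\Sigma\rangle=\langle\alpha K-\Omega+H,dt\rangle .$$

Thus $\nabla w_\alpha=w_\alpha(\alpha K-\Omega+H)$, and (4) follows from the product rule. ∎

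## 3. Centroidal linear concentration models

We now prove our main criterion.

**Theorem 3.1.** *For a linear concentration model $\Theta$, the following are equivalent.*

- *(a) $\Theta$ is centroidal.*
- *(b) The points that are the centroids of their cells form a set of positive measure in $\Theta$.*
- *(c) The MLE is unbiased for every admissible sample size.*
- *(d) The MLE is unbiased for some admissible sample size.*
- *(e) $\Theta$ is minimal, that is, $\Omega(\Sigma)\in\mathcal L$ for all $\Sigma\in\Theta$.*

*If these conditions hold, there is a constant $c>0$ such that*

$$\operatorname{vol}\big(\log\operatorname{Vor}_\Theta(\Sigma)\big)=c\,\det(\Sigma)^{(m+1)/2}J(\Sigma)^{-1/2}\quad\text{for all }\Sigma\in\Theta.\tag{5}$$

*Proof.* We first express centroidality and unbiasedness by the equation

$$M_\alpha=\hat\Sigma\,R_\alpha\quad\text{on }D.\tag{6}$$

Let $\alpha_0=(m+1)/2$ and $B_t=\{N\in\mathcal L^\perp:\hat\Sigma(t)+N\succ0\}$. The measure $\rho_{\alpha_0}$ is a multiple of Lebesgue measure on $\mathrm{PD}_m$. Up to a common constant, $R_{\alpha_0}$ and $M_{\alpha_0}-\hat\Sigma R_{\alpha_0}$ therefore have the densities $\operatorname{vol}(B_t)$ and $\int_{B_t}N\,dN$.

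For $t,t'$ in a compact subset of $D$ we have $\hat\Sigma(t')\preceq(1+C|t-t'|)\hat\Sigma(t)$, and so $B_{t'}\subseteq(1+C|t-t'|)B_t$. Both densities are thus locally Lipschitz. In particular, (a) is equivalent to (6) for $\alpha=\alpha_0$.

If $n$ is admissible and $\alpha=n/2$, then $R_\alpha$ and $M_\alpha$ are concentrated on $D$. The law of $S$ is $\det(\alpha K)^\alpha e^{-\alpha\langle K,S\rangle}\rho_\alpha(dS)$, and $\mathbb E_\Sigma[S]=\Sigma$. Hence

$$\Sigma-\mathbb E_\Sigma[\hat\Sigma]=\det(\alpha K)^\alpha\int_De^{-\alpha\langle K,t\rangle}\,(M_\alpha-\hat\Sigma R_\alpha)(dt).$$

The integral converges because $\|\hat\Sigma(t)\|\le\operatorname{tr}t$. By uniqueness of Laplace transforms, unbiasedness is equivalent to (6) for $\alpha=n/2$.

The implications (a)⇒(b) and (c)⇒(d) are clear.

*(d)⇒(e).* Put $\phi=R_\alpha/w_\alpha$. By (6) and Proposition 2.2, $\nabla\phi+\phi H=0$ as a distribution on $D$. Apply the $\langle\,,\rangle_{\hat\Sigma}$-orthogonal projection onto $\mathcal L$, which depends smoothly on $t$. This gives $\nabla\phi=0$. So $\phi$ is a nonzero constant, and then $H=0$.

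*(b)⇒(e).* Put $\phi=R_{\alpha_0}/w_{\alpha_0}$, a positive and locally Lipschitz function. The locally Lipschitz function $M_{\alpha_0}-\hat\Sigma R_{\alpha_0}$ vanishes on a set $Z\subseteq D$ of positive measure, so its derivative vanishes almost everywhere on $Z$. By Proposition 2.2, $\nabla\phi+\phi H=0$ almost everywhere on $Z$. The two summands are $\langle\,,\rangle_{\hat\Sigma}$-orthogonal, so $H$ vanishes on a set of positive measure. As $H$ is real analytic and $D$ is connected, $H=0$.

*(e)⇒(a), (c) and (5).* Taking $\phi=1$ in (4) gives

$$\delta(w_\alpha\hat\Sigma)=\alpha w_\alpha I\quad\text{on }D.\tag{7}$$

Suppose first that $\alpha>d+m+2$. Let $\lambda$ be the least eigenvalue of $\hat\Sigma(t)$. It tends to zero as $t$ approaches a point of $\partial D$. The eigenvalues of $F_{\hat\Sigma}$ are at least $\lambda^2$, so

$$w_\alpha\le\lambda^{\alpha-d}(\operatorname{tr}t)^{\alpha(m-1)}.$$

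By the formulas in the proof of Proposition 2.2, $\partial_i\hat\Sigma$ and $\nabla\log w_\alpha$ are $O(\lambda^{-2})$ on bounded sets. Hence $w_\alpha$, $w_\alpha\hat\Sigma$ and their first derivatives tend to zero at $\partial D$. Their extensions by zero are $C^1$ functions of polynomial growth, and they satisfy (7) on all of $\mathcal L$.

Let $a(K)$ and $A(K)$ be the Laplace transforms of these extensions, for $K\in\mathcal L\cap\mathrm{PD}_m$. Equation (7) becomes $KA(K)=\alpha\,a(K)I$. Since $\pi(\hat\Sigma(t))=t$, we get

$$-\nabla a=\pi(A)=\alpha\,a\,\pi(K^{-1}).$$

Therefore $a=c_\alpha\det(K)^{-\alpha}$ and $A=c_\alpha\,\alpha K^{-1}\det(K)^{-\alpha}$ for some $c_\alpha>0$. This means that $w_\alpha=c_\alpha R_\alpha$ and $w_\alpha\hat\Sigma=c_\alpha M_\alpha$. So (6) holds for all large $\alpha$.

For $\varphi\in C_c^\infty(D)$, the entries of $\varphi\hat\Sigma$ are again test functions. By (3), the difference $\int\varphi\,dM_\alpha-\int\varphi\hat\Sigma\,dR_\alpha$ is given by an entire function of $\alpha$. Thus (6) holds for every $\alpha$ for which $\rho_\alpha$ is defined, which proves (a) and (c). Finally, the argument for (d)⇒(e) shows that $R_{\alpha_0}/w_{\alpha_0}$ is constant. This is (5). ∎

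Condition (e) is a rational identity in $K$, so it can be decided without any integration.

**Example 3.2.** If $\mathcal L$ is a Jordan algebra, then $X\Sigma X\in\mathcal L$ for all $X\in\mathcal L$ and $\Sigma\in\Theta$. So the model is centroidal.

A rational MLE is not sufficient. Consider the model with concentration matrices

$$K=\begin{pmatrix}a&b&0\\ b&c&0\\ 0&0&a\end{pmatrix}.$$

Its MLE is rational: regress the first variable on the second, and pool the residuals with the third variable. However, $\Omega(I)=\operatorname{diag}(1,\tfrac32,\tfrac12)\notin\mathcal L$.

### 3.1. Volumes of logarithmic Voronoi cells

By (5), the cells of a centroidal model have smoothly varying volume. We translate this into the following property of $\mathcal L$.

> **(P)** The range of every nonzero matrix in $\mathcal L$ contains the range of a nonzero positive semidefinite matrix in $\mathcal L$.

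For graphs, this is closely related to the nondegeneracy condition of Qi [18]. The proof that it is necessary adapts the localization argument of Atiyah, Bott and Gårding [4].

**Theorem 3.3.** *The volume of $\log\operatorname{Vor}_\Theta(\Sigma)$ is a $C^\infty$ function on $\Theta$ if and only if $\mathcal L$ satisfies (P). In particular, every centroidal linear concentration model satisfies (P).*

*Proof.* Let $\alpha=(m+1)/2$. Up to a constant, the volume is the continuous density of $R_\alpha$ on $D$.

Assume (P). The measure $R_\alpha$ is a multiple of the image of Lebesgue measure on $\mathbb R^{m\times(m+1)}$ under the proper map $q(A)=\pi(AA^T)$. If $A$ is a critical point of $q$, then $XA=0$ for some nonzero $X\in\mathcal L$. By (P), $PA=0$ for some nonzero $P\succeq0$ in $\mathcal L$, and so $q(A)\notin D$ by (1). Thus $q$ is a proper submersion over $D$, and the density is smooth there.

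Conversely, suppose that (P) fails for a matrix $X$ with nonzero eigenvalues $x_1,\dots,x_r$ and kernel $W$. Let $P_W$ be the orthogonal projection onto $W$. No nonzero positive semidefinite matrix in $\mathcal L$ vanishes on $W$, so $t_0=\pi(P_W)$ lies in $D$ by (1). Choose $\varphi\in C_c^\infty(D)$ with $\varphi\ge0$ and $\varphi(t_0)>0$. By (3),

$$g(s):=\int\varphi(t)e^{-is\langle X,t\rangle}R_\alpha(dt)=\int_{\mathcal L}\prod_{j=1}^m(1+iz_j)^{-\alpha}\,\tilde\varphi(Y)\,dY,$$

where the $z_j$ are the eigenvalues of $Y+sX$ and the powers are principal values.

By Weyl's inequality, we may label the eigenvalues so that $|z_j-sx_j|\le\|Y\|$ for $j\le r$. As $s\to\infty$, the remaining ones converge to the eigenvalues of the compression $Y_W$ of $Y$ to $W$. The bounds $s|x_j|\le|1+iz_j|(1+\|Y\|)$ for $j\le r$, and $|1+iz_j|\ge1$ for $j>r$, justify dominated convergence. Hence

$$\lim_{s\to\infty}s^{r\alpha}g(s)=\prod_{j=1}^r(ix_j)^{-\alpha}\int_{\mathcal L}\det(I_W+iY_W)^{-\alpha}\tilde\varphi(Y)\,dY .$$

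The last integral equals $\int\varphi(\pi(S))\,\rho^W_\alpha(dS)$, where $\rho_\alpha^W$ is the Riesz measure on the positive semidefinite cone of $\operatorname{Sym}(W)$. This measure has positive density near $P_W$, so the limit is nonzero. If $R_\alpha$ were smooth on $D$, then $g$ would decay faster than every power of $s$. ∎

## 4. Undirected graphical models and decomposable models

In this section we make Theorem 3.1 explicit. We say that $\mathcal L$ has *free diagonal* if it contains all diagonal matrices, possibly after a congruence. Examples include all undirected graphical models and all models with equality constraints among the off-diagonal entries of $K$.

### 4.1. Decomposable models are volume-minimizing

**Definition 4.1.** The space $\mathcal L$ is *decomposable* if $\mathcal L=\operatorname{Sym}(C_1)+\dots+\operatorname{Sym}(C_s)$ for subspaces $C_j$ that span $\mathbb R^m$ and have the following property. For each $j>1$, the space $T_j=C_j\cap(C_1+\dots+C_{j-1})$ is contained in some $C_i$ with $i<j$.

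For coordinate subspaces, this is the running intersection property. We call $\Theta$ *volume-minimizing* if every compact domain in $\Theta$ with smooth boundary has the least Fisher volume among compact oriented $d$-dimensional submanifolds of $\mathrm{PD}_m$ with the same oriented boundary.

**Theorem 4.2.** *Let $\mathcal L$ be decomposable. Then $J(S)\le J(\Sigma)$ for all $\Sigma\in\Theta$ and $S\in\log\operatorname{Vor}_\Theta(\Sigma)$. Consequently, the MLE map $\mathrm{PD}_m\to\Theta$ does not increase $d$-dimensional Fisher volume, and $\Theta$ is volume-minimizing.*

*Proof.* Put $U_j=C_1+\dots+C_j$, $\mathcal L_j=\sum_{i\le j}\operatorname{Sym}(C_i)$ and $T_1=0$. We view covariance matrices as inner products on $\mathbb R^m$. Let $N_j$ be the $\Sigma$-orthogonal complement of $T_j$ in $C_j$, so that $U_j=U_{j-1}\oplus N_j$.

We claim that the $N_j$ are pairwise $\Sigma$-orthogonal. Let $\Sigma^*$ be the inner product that agrees with $\Sigma$ on each $N_j$ and makes these spaces orthogonal. By induction on $j$, it agrees with $\Sigma$ on $C_j=T_j\oplus N_j$. Hence $\pi(\Sigma^*)=\pi(\Sigma)$. Also $(\Sigma^*)^{-1}=\sum vv^T\in\mathcal L$, where $v$ runs over orthonormal bases of the $N_j$. So $\Sigma^*=\Sigma$, as claimed.

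We have $\operatorname{Sym}(C_j)\cap\mathcal L_{j-1}=\operatorname{Sym}(T_j)$. Fix a basis $\mathcal B_j$ of a complement of $\operatorname{Sym}(T_j)$ in $\operatorname{Sym}(C_j)$. The union of the $\mathcal B_j$ is a basis of $\mathcal L$, and its Gram determinant for $\langle\,,\rangle_S$ is a constant multiple of $J(S)$.

This determinant equals $\prod_j\beta_j(S)$, where $\beta_j(S)$ is the Gram determinant of the components of $\mathcal B_j$ orthogonal to $\mathcal L_{j-1}$. Define $\gamma_j(S)$ in the same way, with the smaller space $\operatorname{Sym}(T_j)$ in place of $\mathcal L_{j-1}$. Then $\beta_j(S)\le\gamma_j(S)$.

Since $\langle uu^T,vv^T\rangle_S=(u^TSv)^2$, the number $\gamma_j(S)$ depends only on the restriction of $S$ to $C_j$. Hence $\gamma_j(S)=\gamma_j(\Sigma)$.

The $\langle\,,\rangle_\Sigma$-orthogonal complement of $\operatorname{Sym}(T_j)$ in $\operatorname{Sym}(C_j)$ is spanned by the matrices $uv^T+vu^T$ with $u\in N_j$ and $v\in C_j$. By the claim, these are orthogonal to $\operatorname{Sym}(U_{j-1})\supseteq\mathcal L_{j-1}$. So $\gamma_j(\Sigma)=\beta_j(\Sigma)$, and we conclude that $J(S)\le J(\Sigma)$.

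Now let $t_i=\langle E_i,S\rangle$ and consider the closed form

$$\omega=J\big(\hat\Sigma(\pi(S))\big)^{-1/2}\,dt_1\wedge\dots\wedge dt_d$$

on $\mathrm{PD}_m$. The Fisher gradient of $t_i$ is $SE_iS$, and these gradients have Gram determinant $J(S)$. Thus $|\omega|^2=J(S)/J(\hat\Sigma)\le1$.

At a point of $\Theta$, the gradients span the tangent space of $\Theta$ and $|\omega|=1$. So $\omega$ restricts to the volume form of $\Theta$, and it is the pullback of that form under the MLE map. This proves that the MLE map does not increase volume. It also shows that $\omega$ is a calibration in the sense of [13]. As $\mathrm{PD}_m$ is convex, $\omega$ is exact. If a domain $B\subseteq\Theta$ and a submanifold $B'$ have the same boundary, Stokes' theorem gives

$$\operatorname{vol}(B)=\int_B\omega=\int_{B'}\omega\le\operatorname{vol}(B').\qquad ∎$$

### 4.2. Classification

In the next three lemmas, $\mathcal L$ satisfies (P), and $\mathcal V=\{v\in\mathbb R^m: vv^T\in\mathcal L\}$. Note that $\mathcal L$ has free diagonal if and only if $\mathcal V$ spans $\mathbb R^m$.

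**Lemma 4.3.** *The set $\mathcal V$ is a finite union of linear subspaces.*

*Proof.* Let $\gamma$ be a real analytic curve in $\mathcal V$ with $\gamma(0)$ and $\gamma'(0)$ linearly independent. For small real $s\neq0$, write $\gamma(is)=a+ib$. Then $a$ and $b$ are independent, and $\gamma(is)\gamma(is)^T\in\mathcal L\otimes\mathbb C$. So $\mathcal L$ contains $aa^T-bb^T$ and $ab^T+ba^T$.

Every nonzero combination of these two matrices is indefinite. By (P), $\mathcal L$ contains a third independent element of $\operatorname{Sym}(\operatorname{span}(a,b))$, and hence all of this space. Letting $s\to0$ gives $\operatorname{span}(\gamma(0),\gamma'(0))\subseteq\mathcal V$.

We may assume $\mathcal V\ne\{0\}$. Let $Y$ be an irreducible component of the real algebraic cone $\mathcal V$. Choose a nonsingular point $v\ne0$ of $Y$ that lies on no other component. The tangent space $T$ at $v$ contains $v$, and it lies in $\mathcal V$ by the above. Since $T$ is irreducible, $T\subseteq Y$. The dimensions agree, so $Y=T$. ∎

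**Lemma 4.4.** *If $X\in\mathcal L$ has exactly one negative eigenvalue, counted with multiplicity, then the quadratic form $X$ is nonnegative on $v^\perp$ for some $v\in\mathcal V$.*

*Proof.* We use induction on the rank. We work on the range of $X$, where $X$ is invertible. Let $P\succeq0$ be given by (P).

Suppose that $X-\tau P$ is singular for some $\tau>0$, and take the least such $\tau$. This matrix has at most one negative eigenvalue by continuity, and at least one because $X-\tau P\preceq X$. Its rank is smaller than that of $X$. The vector $v$ provided by induction also works for $X$.

Otherwise $P^{1/2}X^{-1}P^{1/2}$ has no positive eigenvalue, so $X^{-1}$ is nonpositive on the range of $P$. As $X^{-1}$ is positive definite on a hyperplane, we get $P=vv^T$ with $v^TX^{-1}v\le0$. Put $y=X^{-1}v$, so that $y^TXy\le0$. If some $z\perp v$ had $z^TXz<0$, then $X$ would be positive definite on the $X$-orthogonal complement of $z$. That complement contains $y$, a contradiction. ∎

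**Lemma 4.5.** *If $\mathcal V$ spans $\mathbb R^m$, then every positive semidefinite matrix in $\mathcal L$ is a sum of matrices $vv^T$ with $v\in\mathcal V$.*

*Proof.* It suffices to show that the range $U$ of each such matrix $P$ is spanned by $\mathcal V\cap U$. We can then subtract a multiple of some $vv^T$ to lower the rank, and repeat.

Take a counterexample with $\dim U$ maximal, and put $U_0=\operatorname{span}(\mathcal V\cap U)\subsetneq U$. There is some $v\in\mathcal V\setminus U$. By maximality, the range $U'=U+\mathbb Rv$ of $P+vv^T$ is spanned by elements of $\mathcal V$. The space $\mathcal L\cap\operatorname{Sym}(U')$ satisfies (P). So we may assume that $U'=\mathbb R^m$, and then $U$ is a hyperplane.

After a congruence, the standard basis vectors $e_1,\dots,e_m$ lie in $\mathcal V$, and $U_0=\operatorname{span}(e_{r+1},\dots,e_m)$ with $r\ge2$. None of $e_1,\dots,e_r$ lies in $U$. Each subspace contained in $\mathcal V$ meets $U$, and hence $U_0$, in codimension at most one. By Lemma 4.3, the projection of $\mathcal V$ to the first $r$ coordinates is a finite union of lines.

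We claim that $P_{ij}=0$ for $i<j\le r$. Suppose, say, that $P_{12}\ne0$. Then every symmetric $2\times2$ matrix $B$ is the upper left block of some $X\in\mathcal L$. The projection of $\mathcal V$ to the first two coordinates is a finite union of lines. Let $z_1,\dots,z_k\in\mathbb R^2$ be their normal vectors. Take $B=\varepsilon I-bb^T$ with $b$ generic and $\varepsilon>0$ small, so that $\det B<0$ and $z_l^TBz_l<0$ for all $l$.

After we add large diagonal entries in positions $3,\dots,m$, the matrix $X$ has exactly one negative eigenvalue. But each $v\in\mathcal V$ is orthogonal to some vector $(z_l,0)$, on which $X$ is negative. This contradicts Lemma 4.4 and proves the claim.

The kernel of $P$ is spanned by a normal vector $z$ of $U$. We have $z_i=0$ for $i>r$ and $z_i\neq0$ for $i\le r$. The claim and $Pz=0$ give $P_{ii}=0$ for all $i\le r$. Hence $U\subseteq U_0$, a contradiction. ∎

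To finish, we use a result of Blekherman, Sinn and Velasco [5, Theorem 3.1], combined with one of Eisenbud, Green, Hulek and Popescu [10, Theorem 0.4]. For subspace arrangements they say the following.

> Let $C_1,\dots,C_s\subseteq\mathbb R^m$ be subspaces, none containing another. Suppose that every positive semidefinite matrix in $\sum_j\operatorname{Sym}(C_j)$ is a sum of matrices $vv^T$ with $v\in\bigcup_jC_j$. Then the projective arrangement is $2$-regular, and the subspaces can be ordered so that $C_j\cap(C_1+\dots+C_{j-1})=\bigcup_{i<j}(C_j\cap C_i)$ for all $j>1$.

**Theorem 4.6.** *Let $\mathcal L$ have free diagonal. The following are equivalent.*

- *(a) $\Theta$ is centroidal.*
- *(b) The volume of $\log\operatorname{Vor}_\Theta(\Sigma)$ is a smooth function on $\Theta$.*
- *(c) $\mathcal L$ is decomposable.*
- *(d) $\Theta$ is volume-minimizing.*

*In (c), one may take the $C_j$ to be the maximal subspaces contained in $\mathcal V$.*

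*Proof.* The implication (a)⇒(b) follows from (5), and (c)⇒(d) is Theorem 4.2. A volume-minimizing submanifold is minimal by the first variation formula, so (d)⇒(a) follows from Theorem 3.1.

Assume (b). By Theorem 3.3, property (P) holds. By Lemma 4.3, $\mathcal V$ is the union of its maximal subspaces $C_1,\dots,C_s$. The space $\mathcal L$ is spanned by its positive definite elements, so Lemma 4.5 gives $\mathcal L=\sum_j\operatorname{Sym}(C_j)$. The same lemma verifies the hypothesis of the quoted result. A real vector space is not a finite union of proper subspaces, so each $T_j$ lies in an earlier $C_i$. This proves (c) and the last assertion. ∎

**Corollary 4.7.** *For an undirected graph $G$, each of the following properties of its model $\Theta(G)$ holds if and only if $G$ is chordal.*

1. *The model is centroidal.*
2. *The MLE is unbiased for one, or every, admissible sample size.*
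3. *The model is minimal.*
4. *The model is volume-minimizing.*
5. *The volume of the cells is a smooth function on the model.*

*If $G$ is not chordal, then for almost every partial matrix on $G$ with a positive definite completion, the maximum determinant completion differs from the centroid of all positive definite completions.*

*Proof.* The maximal subspaces in $\mathcal V$ are the coordinate subspaces of the maximal cliques. These cliques can be ordered with the running intersection property if and only if $G$ is chordal [15, Chapter 2]. Now apply Theorems 3.1 and 4.6. ∎

**Example 4.8.** The quartic spectrahedron drawn in [3] for the path $1-2-3-4$ has its centroid at the model point $(x,y,z)=(1/7,1/28,1/4)$.

For a non-graphical example, take the graph with edges $12,13,24,15,25$ and impose $K_{15}=K_{25}$. This model is decomposable, with the subspaces

$$\operatorname{span}(e_1,e_2),\quad \operatorname{span}(e_1,e_3),\quad \operatorname{span}(e_2,e_4),\quad \operatorname{span}(e_1+e_2,e_5).$$

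Hence it is centroidal. It is not congruent to a graphical model, because the first plane meets the other three in three distinct lines.

## 5. Nonlinear models

We now let $\Theta$ be a connected smooth submanifold of $\mathrm{PD}_m$ that is closed in $\mathrm{PD}_m$ and invariant under positive scaling. This includes directed graphical models and covariance models given by linear subspaces. Every $S\in\mathrm{PD}_m$ has an MLE in $\Theta$. If there are several, $\hat\Sigma$ denotes any measurable choice.

The next result shows that Theorem 3.1 already accounts for all such models with an unbiased MLE. The obstruction in its proof is the statistical curvature of Efron [9].

**Theorem 5.1.** *The MLE of $\Theta$ is unbiased for infinitely many sample sizes if and only if $\Theta$ is a centroidal linear concentration model.*

*Proof.* By Theorem 3.1, we need only show that unbiasedness makes $\Theta^{-1}=\{\Sigma^{-1}:\Sigma\in\Theta\}$ a linear section of $\mathrm{PD}_m$. We prove that its Euclidean second fundamental form vanishes at an arbitrary point. After a congruence, that point is $I$.

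Put $\alpha=n/2$ and $h(S)=\operatorname{tr}S-\log\det S-m$. The function $h$ is nonnegative and proper on $\mathrm{PD}_m$, and its only zero is $I$. When $\Sigma=I$ and $n\ge m$, the density of $S$ is proportional to $e^{-\alpha h(S)}\det(S)^{-(m+1)/2}$.

Comparing the likelihoods of $\hat\Sigma$ and $I$ gives $h(\hat\Sigma^{-1/2}S\hat\Sigma^{-1/2})\le h(S)$. Thus $\hat\Sigma\to I$ as $S\to I$. Since $\|A^{\pm1}\|\le Ce^{h(A)}$ for $A\in\mathrm{PD}_m$, we also get $\|S-\hat\Sigma\|\le C'e^{2h(S)}$. So the complement of any neighborhood of $I$ contributes an exponentially small amount to $\mathbb E[S-\hat\Sigma]$ as $\alpha\to\infty$.

Let $T$ be the tangent space of $\Theta^{-1}$ at $I$. Write $\Theta^{-1}$ locally as a graph

$$K(x)=I+x+\tfrac12B(x,x)+O(|x|^3),\qquad x\in T,\quad B(x,x)\in T^\perp .$$

Choose a smooth family of linear isomorphisms $y\mapsto N(x,y)$ from $T^\perp$ onto the Euclidean normal space at $K(x)$, with $N(0,y)=y$. Then $S=K(x)^{-1}+N(x,y)$ defines coordinates near $I$. The likelihood equations say that $S-\hat\Sigma$ is normal to $\Theta^{-1}$ at $\hat\Sigma^{-1}$. Hence $\hat\Sigma=K(x)^{-1}$ and $S-\hat\Sigma=N$ near $I$.

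By scale invariance, $\langle K(x),N\rangle=0$. Taylor's formula gives $I=K(x)-dK_x(x)+\frac12B(x,x)+O(|x|^3)$. Therefore

$$\operatorname{tr}N=u+O(|x|^3|y|),\qquad\text{where }u=\tfrac12\langle B(x,x),y\rangle .$$

We have $h(S)=h(K^{-1})+\operatorname{tr}N-\log\det(I+KN)$ and $\operatorname{tr}(KN)=0$. So the quadratic part of $h$ is $\frac12(|x|^2+|y|^2)$. The cubic terms of $h$ that are odd in $y$ add up to $u-\frac13\operatorname{tr}y^3$.

In these coordinates, the density is proportional to $e^{-\alpha h}(1+a(x)+b(y)+\cdots)$, with linear forms $a$ and $b$ that do not depend on $\alpha$. Let $f$ be a linear function of $S-\hat\Sigma$. Suppose that its Taylor series in $(x,y)$ has no terms of degree below $k$, and let $f_k$ be its term of degree $k$. Every term of the series is odd in $y$. Rescaling $(x,y)$ by $\alpha^{-1/2}$, Laplace's method gives

$$\lim_{\alpha\to\infty}\alpha^{(k+1)/2}\,\mathbb E[f]=\mathbb E_0\Big[f_k\cdot\big(b(y)+\tfrac13\operatorname{tr}y^3-u\big)\Big],\tag{8}$$

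where $\mathbb E_0$ is the expectation for independent standard Gaussian vectors $x$ and $y$.

Write $\bar u=\mathbb E_0[u\mid y]=\langle\eta,y\rangle$ with $\eta\in T^\perp$. Apply (8) to $f=\operatorname{tr}(S-\hat\Sigma)$, for which $f_3=u$, and to $f=\langle\eta,S-\hat\Sigma\rangle$, for which $f_1=\bar u$. Both limits are zero by unbiasedness. Subtract the two equations. Since $u-\bar u$ is orthogonal to all polynomials in $y$, we obtain $\mathbb E_0[(u-\bar u)^2]=0$. So $u$ does not depend on $x$, which means that $B=0$.

It follows that $\Theta^{-1}$ is an open subset of an affine space $\mathcal L$, which is linear by scale invariance. It is also closed in the convex set $\mathcal L\cap\mathrm{PD}_m$, so the two sets are equal. ∎

In contrast with unbiasedness, centroidality can occur in nonlinear models.

**Example 5.2.** Consider a directed graphical model $\Sigma=(I-\Lambda)^{-T}\Delta(I-\Lambda)^{-1}$ with $\Delta$ diagonal. We describe its cells in the linear coordinates $Q=(I-\Lambda)^TS(I-\Lambda)$.

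For $1\to3\leftarrow2$, the cell consists of the matrices $Q\succ0$ that differ from $\Delta$ only in the entry $z=Q_{12}$. This is a segment with midpoint $\Delta$, so the model is centroidal. It is not a linear concentration model, so its MLE is biased for all large $n$.

Now add the edge $3\to4$ and set all parameters equal to one. The cell is given by

$$Q\succ0,\quad Q_{ii}=1,\quad Q_{13}=Q_{23}=0,\quad Q_{14}+Q_{24}+Q_{34}=0 .$$

Its slice at $Q_{12}=z$ is an ellipse whose area is proportional to $\sqrt{(1-z^2)/(3+2z)}$. The centroid therefore has $z<0$, while the model point has $z=0$. This model is not centroidal, although its skeleton is a tree.

We do not know which directed acyclic graphs are centroidal. For linear concentration models without free diagonal, Theorem 3.1 decides each case, but we have no list like the one in Theorem 4.6. Our calibration also fails there: for $\mathcal L=\mathbb RI$, the model point minimizes $J$ on its cell. That model is a geodesic and hence still length-minimizing, which suggests the following.

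**Conjecture 5.3.** *Every centroidal linear concentration model is volume-minimizing.*
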